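# A sharp fluctuation bound and a dilation theorem for projection and gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extragradient-like algorithm of Qing and Shang without its viscosity term. We assume that the monotone mappings are gradients, the nonexpansive mappings are proximal (for example, projections), and a common solution exists. The iterates may converge only weakly. We prove that every linear functional of norm one makes at most $cR^2/\varepsilon^2$ jumps of size $\varepsilon$ along them. Here $R$ is the initial distance to the solution set, and $c$ depends only on the bounds for the normalized step sizes and the weights. A bound of the same form holds for almost cyclic relaxed projections onto intersecting convex sets. Conversely, every bounded self-contracted sequence is the orthogonal projection of a subsequence of alternating projections between two intersecting convex sets in a larger space. It follows that the order $\varepsilon^{-2}$ is optimal, and that $2$ is the critical variation exponent for the scalar sequences which these algorithms can reproduce. Mann orbits of general nonexpansive mappings obey no such bound.

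**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** alternating projections; proximal mapping; weak convergence; fluctuation; self-contracted sequence; dilation

## 1 Introduction

Projection and gradient steps are the basic tools for convex feasibility and minimization problems; see [1]. In infinite dimensions, alternating projections between two intersecting convex sets converge weakly [2]. They need not converge in norm [3], and neither need their Cesàro means [4]. In this respect they resemble the Mann iteration of a general nonexpansive mapping [5]. Qing and Shang [6], like many other authors, restore strong convergence by adding a viscosity term.

This leaves open how much is lost when the convergence is only weak. Each linear measurement of the iterates converges, but no rate can depend on the initial distance alone, as two lines meeting at a small angle show. One can ask instead *how often* a measurement can change by a given amount. One can also ask whether projection algorithms behave any better than general Mann iterations, or whether they can reproduce every Mann orbit in a larger space.

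We answer both questions. For the algorithm of [6] without viscosity, with gradient and proximal data and a common solution, Theorem 3.1 bounds the number of $\varepsilon$-jumps of a measurement by a dimension-free multiple of $\varepsilon^{-2}$. Theorem 3.4 is a dilation theorem in the opposite direction. Together they show that alternating projections between intersecting sets reproduce every scalar sequence of finite $q$-variation for some $q<2$, and only sequences of finite $q$-variation for all $q>2$. In particular, they cannot reproduce every Mann orbit.

## 2 Preliminaries

All Hilbert spaces are real. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $d(x,C)$ for the distance to $C$, $F(T)$ for the fixed point set of $T$, and

$$VI(K,B)=\{p\in K:\langle Bp,y-p\rangle\ge0\ \text{ for all } y\in K\}.$$

The Hilbert–Schmidt norm of a linear operator $M$ between Hilbert spaces is denoted by $\|M\|_2$. A functional $\langle\cdot,w\rangle$ has Hilbert–Schmidt norm $\|w\|$, and an orthogonal projection of rank $d$ has Hilbert–Schmidt norm $\sqrt d$.

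Recall that $B$ is $\mu$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2$ for all $x,y$. Such a mapping is $1/\mu$-Lipschitz.

Recall that $T:H\to H$ is a *proximal mapping* if $T=I-\nabla\chi$, where $\chi$ is convex and $\nabla\chi$ is nonexpansive. If $g$ is proper, convex and lower semicontinuous, then the mapping which sends $z$ to the minimizer of $g+\frac12\|\cdot-z\|^2$ has this form, with $\chi(z)$ the minimum value [7, Chapter 12]. In particular, $P_C$ is proximal, with $\chi=\frac12d(\cdot,C)^2$.

Let $\xi=\{\xi_n\}$ be a sequence in a Hilbert space, and consider systems of indices

$$m_1<n_1\le m_2<n_2\le\cdots\le m_N<n_N. \tag{2.1}$$

The *number of $\varepsilon$-jumps* $N_\varepsilon(\xi)$ is the supremum of those $N\ge0$ for which some system (2.1) satisfies $\|\xi_{n_j}-\xi_{m_j}\|\ge\varepsilon$ for all $j$. The sequence has *finite $q$-variation* if $\sum_j\|\xi_{n_j}-\xi_{m_j}\|^q$ is bounded over all systems (2.1).

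Finite $q$-variation gives $N_\varepsilon(\xi)\le c\varepsilon^{-q}$. Conversely, suppose that $N_\varepsilon(\xi)\le c\varepsilon^{-2}$ for all $\varepsilon>0$. Then the $j$th largest increment in any system is at most $\sqrt{c/j}$, so $\xi$ has finite $q$-variation for every $q>2$.

Given nonexpansive mappings $T_1,T_2,\dots$ and weights $0<\gamma_i\le b<1$, Shimoji and Takahashi [8] define $W_n=U_{n,1}$ by

$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iT_iU_{n,i+1}+(1-\gamma_i)I,\quad i=n,\dots,1. \tag{2.2}$$

Qing and Shang [6] considered the algorithm

$$x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nP_K(I-\lambda_nB_1)P_K(I-\eta_nB_2)x_n\big), \tag{2.3}$$

where $f$ is a contraction, $A$ is strongly positive, and $B_1,B_2$ are inverse-strongly monotone. They obtained strong convergence to a common solution under conditions which include $\sum_n\alpha_n=\infty$. We are concerned with the case $\alpha_n=0$.

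Jump and variation inequalities are classical for martingales [9, 10], for linear ergodic averages [11], and for powers of linear analytic contractions [12]. For nonlinear Fejér monotone sequences, Kohlenbach, Leuştean and Nicolae [13] obtained rates of metastability under a compactness assumption. A bound on the number of jumps is a stronger kind of information than such a rate [14].

Recall from [15, 16] that $\{z_k\}$ is *self-contracted* if

$$\|z_{i+1}-z_k\|\le\|z_i-z_k\|\quad\text{whenever } i<k.$$

Böhm and Daniilidis [16] showed that alternating projections and short-step proximal gradient methods generate such sequences. In $\mathbb R^d$ this gives finite length, but the length bounds in [17, 18] grow at least exponentially with $d$. In the converse direction, Durand-Cartagena and Lemenant [19] realized sufficiently smooth, strongly self-contracted curves in $\mathbb R^d$ as orbits of convex gradient flows. We know of no earlier dimension-free jump inequality for nonlinear projection algorithms. The sequences treated below need not be self-contracted: $x_{n+1}=-\frac34x_n$ on the real line is one of them.

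We need two lemmas. The first collects estimates of a type familiar from incremental methods [20].

**Lemma 2.1** *Let $0<\delta\le1$. Let $\varphi:H\to\mathbb R$ be convex with $(2-\delta)$-Lipschitz gradient, and suppose that $\min\varphi=\varphi(p)=0$. Put $Q=I-\nabla\varphi$. Then, for all $y,z\in H$,*

(a) $\|Qz-y\|^2\le\|z-y\|^2+\frac2\delta\varphi(y)$;

(b) $\|Qz-p\|^2\le\|z-p\|^2-2\delta\varphi(z)$;

(c) $\|Qz-z\|\le2\sqrt{\varphi(z)}$ *and* $\sqrt{\varphi(y)}\le\sqrt{\varphi(z)}+\|y-z\|$.

*Proof* Put $L=2-\delta$, $a=\nabla\varphi(z)$ and $a'=\nabla\varphi(y)$. We use the standard inequalities [7, Chapter 18]

$$\frac1{2L}\|a-a'\|^2\le\varphi(y)-\varphi(z)-\langle a,y-z\rangle\le\frac L2\|y-z\|^2 .$$

The left one, applied at $p$, gives $\|\nabla\varphi\|^2\le2L\varphi\le4\varphi$. Together with the right one, this proves (c). The left one also gives

$$\|Qz-y\|^2-\|z-y\|^2\le2\varphi(y)-2\varphi(z)-\frac1L\|a-a'\|^2+\|a\|^2 .$$

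For $y=p$, the right side is at most $-2\varphi(z)+2(L-1)\varphi(z)$, which proves (b). For general $y$, since $2\varphi(z)\ge\|a\|^2/L$, it is at most

$$2\varphi(y)+\frac1L\big(-\delta\|a\|^2+2\langle a,a'\rangle-\|a'\|^2\big)\le2\varphi(y)+\Big(\frac1\delta-1\Big)\frac{\|a'\|^2}L\le\frac2\delta\varphi(y).$$

This proves (a). □

The second lemma is the main new tool.

**Lemma 2.2** *Let $\{x_n\}_{n\ge0}$ be a sequence in $H$ with $\Delta=\sup_n\|x_n-x_0\|<\infty$. Suppose that*

$$\|x_{n+1}-x_k\|^2\le\|x_n-x_k\|^2+\sigma_k,\quad\forall n,k\ge0, \tag{2.4}$$

*where $\sigma_k\ge0$ and $E=\sum_k\sigma_k<\infty$. Put $\Gamma=\sqrt2\,\Delta+16\sqrt E$. Then, for every system (2.1) and all signs $\theta_j=\pm1$,*

$$\Big\|\sum_{j=1}^N\theta_j(x_{n_j}-x_{m_j})\Big\|\le\Gamma\sqrt N. \tag{2.5}$$

*Consequently, for every Hilbert–Schmidt operator $M$ defined on $H$ and every $\varepsilon>0$,*

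$$N_\varepsilon(\{Mx_n\})\le\frac\pi2\cdot\frac{\Gamma^2\|M\|_2^2}{\varepsilon^2}. \tag{2.6}$$

*Proof* We split the sequence into a uniformly small part, a part of small length, and a nearly self-contracted part. After an arbitrarily small increase of $E$, we may assume that every $\sigma_k$ is positive. Put $\rho=2\sqrt{E/N}$. Summing (2.4) gives

$$\|x_n-x_k\|^2\le(n-k)\sigma_k,\quad n\ge k. \tag{2.7}$$

First, we divide the indices into blocks. Put $t_0=0$, and let $t_{i+1}$ be the least integer greater than $t_i$ such that

$$(t_{i+1}-k)\sigma_k>\rho^2\quad\text{for all } k\le t_i. \tag{2.8}$$

There is $k_i\le t_i$ with

$$(t_{i+1}-1-k_i)\sigma_{k_i}\le\rho^2. \tag{2.9}$$

Indeed, take $k_i=t_i$ if $t_{i+1}=t_i+1$, and use minimality otherwise.

For $i\ge1$, (2.9) gives $(t_i-k_i)\sigma_{k_i}\le\rho^2$, so (2.8) for the preceding block forces $k_i>t_{i-1}$. Thus the $k_i$ increase strictly. From (2.7) and (2.9),

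$$\|x_n-x_{k_i}\|\le\rho\quad(t_i\le n<t_{i+1}),\qquad\|x_{k_i}-x_{k_{i-1}}\|^2\le\rho^2+\sigma_{k_{i-1}}. \tag{2.10}$$

Put $\ell_i=t_{i+1}-t_i$ and $r_i=t_i/\ell_i$. Call block $i$ *long* if $r_i<1$, and *short* otherwise. Block $0$ is long. For a long block we have $k_i\le t_i\le\ell_i-1\le t_{i+1}-1-k_i$, and hence

$$k_i\sigma_{k_i}\le\rho^2. \tag{2.11}$$

Next, we show that few blocks are short. For $i\ge1$, put $q_i=\ell_{i-1}/\ell_i$. By (2.8),

$$\sum_{t_{i-1}<k\le t_i}\sigma_k\ge\rho^2\sum_{s=\ell_i}^{\ell_i+\ell_{i-1}-1}\frac1s\ge\rho^2\log(1+q_i).$$

Since $r_i=q_i(1+r_{i-1})$, we also have $1+r_i\le(1+q_i)^2(1+r_{i-1}/2)$. Take logarithms, sum over a finite initial range of $i$, and use $r_0=0$. Letting the range grow, we obtain

$$\sum_{i\ge1}\log\frac{1+r_i}{1+r_i/2}\le\frac{2E}{\rho^2}.$$

All terms are nonnegative, and a short block contributes at least $\log\frac43$. Hence there are at most $7E/\rho^2$ short blocks. By (2.10) and the Cauchy–Schwarz inequality,

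$$\sum_{i\text{ short}}\|x_{k_i}-x_{k_{i-1}}\|\le\sqrt{\frac{7E}{\rho^2}\cdot8E}\le\frac{15E}{2\rho}. \tag{2.12}$$

For $t_i\le n<t_{i+1}$, let $i^*$ be the last long block with $i^*\le i$, and put $\kappa(n)=k_{i^*}$. Write

$$x_n=(x_n-x_{k_i})+(x_{k_i}-x_{\kappa(n)})+x_{\kappa(n)}. \tag{2.13}$$

The first term has norm at most $\rho$, so it contributes at most $2N\rho$ to the left side of (2.5).

The second term is constant on each block and vanishes on long blocks. It changes by $x_{k_i}-x_{k_{i-1}}$ on entering a short block $i$. Its total variation is therefore at most twice the sum in (2.12), so it contributes at most $15E/\rho$.

Next, we estimate the third term. Let $k$ be a value of $\kappa$, and put $G_k(n)=\|x_n-x_k\|^2$ for $0\le n\le k$. Then $G_k(0)\le\Delta^2$ and $G_k(k)=0$. By (2.4) and (2.11), the positive increments of $G_k$ add up to at most $\rho^2$. So the total variation of $G_k$ is at most $\Delta^2+2\rho^2$.

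Put $m_j'=\kappa(m_j)$, $n_j'=\kappa(n_j)$ and $d_j=x_{n_j'}-x_{m_j'}$. Since $\kappa$ is nondecreasing, $m_1'\le n_1'\le m_2'\le\cdots$. For $j<l$,

$$2\langle d_j,d_l\rangle=\big(G_{m_l'}(n_j')-G_{m_l'}(m_j')\big)-\big(G_{n_l'}(n_j')-G_{n_l'}(m_j')\big),$$

and $\|d_l\|^2=G_{n_l'}(m_l')-G_{n_l'}(n_l')$. The variation bounds for $G_{m_l'}$ and $G_{n_l'}$ give

$$\|d_l\|^2+2\sum_{j<l}|\langle d_j,d_l\rangle|\le2(\Delta^2+2\rho^2).$$

Summing over $l$, we find $\|\sum_j\theta_jd_j\|\le\sqrt{2N}\,\Delta+2\rho\sqrt N$.

The three contributions add up to at most $\sqrt{2N}\,\Delta+4N\rho+15E/\rho\le\Gamma\sqrt N$. This proves (2.5).

Finally, put $v_j=x_{n_j}-x_{m_j}$ and suppose that $\|Mv_j\|\ge\varepsilon$ for all $j$. By (2.5), $\sum_j|\langle v_j,w\rangle|\le\Gamma\sqrt N\|w\|$ for every $w\in H$. If $\mathbf g$ is a standard Gaussian vector in the span of the $Mv_j$, then

$$N\varepsilon\le\sum_j\|Mv_j\|=\sqrt{\frac\pi2}\;\mathbb E\sum_j|\langle v_j,M^*\mathbf g\rangle|\le\sqrt{\frac\pi2}\,\Gamma\sqrt N\,\|M\|_2 .$$

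This proves (2.6). □

## 3 Main results

**Theorem 3.1** *Let $K$ be a nonempty closed convex subset of a Hilbert space $H$. For $i=1,2$, let $g_i:H\to\mathbb R$ be convex and differentiable, with $\mu_i$-inverse-strongly monotone gradient $B_i$. Let $T_1,T_2,\dots$ be proximal mappings, and define $W_n$ by (2.2) with $0<\gamma_i\le b<1$. Assume that*

(a) $F=\bigcap_{i=1}^\infty F(T_i)\cap VI(K,B_1)\cap VI(K,B_2)\ne\emptyset$;

(b) $\{\lambda_n\},\{\eta_n\}\subset[u,v]$, *where* $0<u\le v<2\min\{\mu_1,\mu_2\}$.

*Let $x_1\in H$ and*

$$y_n=P_K(x_n-\eta_nB_2x_n),\qquad x_{n+1}=W_nP_K(y_n-\lambda_nB_1y_n),\quad n\ge1. \tag{3.1}$$

*Then, for every Hilbert–Schmidt operator $M$ defined on $H$ and every $\varepsilon>0$,*

$$N_\varepsilon(\{Mx_n\})\le c\,\frac{\|M\|_2^2\,d(x_1,F)^2}{\varepsilon^2}, \tag{3.2}$$

*where $c$ depends only on $b$, $v/u$ and $v/\min\{\mu_1,\mu_2\}$.*

If each $T_i$ maps $K$ into $K$, then (3.1) is exactly (2.3) with $\alpha_n=0$.

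*Proof* Put $p=P_Fx_1$, $R=\|x_1-p\|$ and $\delta=\min\{1,\,2-v/\min\{\mu_1,\mu_2\}\}$. The letter $c$ denotes constants which depend only on $b$, $v/u$ and $\delta$.

First, we write every step in the form required by Lemma 2.1. For $i=1,2$ and $s\in[u,v]$, define

$$\varphi_{i,s}(z)=s\big(g_i(z)-g_i(p)-\langle B_ip,z-p\rangle\big),\qquad\psi_{i,s}(z)=\min_{y\in K}\Big\{s\langle B_ip,y-p\rangle+\frac12\|z-y\|^2\Big\}.$$

Both functions are convex, have $(2-\delta)$-Lipschitz gradients, and vanish at $p$. Both are nonnegative; for $\psi_{i,s}$ this holds because $p\in VI(K,B_i)$. Since $z-\nabla\psi_{i,s}(z)=P_K(z-sB_ip)$, we have

$$P_K(I-sB_i)=(I-\nabla\psi_{i,s})(I-\nabla\varphi_{i,s}).$$

Let $h_{n,1},\dots,h_{n,4}$ denote $\varphi_{2,\eta_n},\psi_{2,\eta_n},\varphi_{1,\lambda_n},\psi_{1,\lambda_n}$. Let $h_1,\dots,h_4$ be the same functions with both step sizes replaced by $v$. The definitions give

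$$h_{n,j}\le h_j\le\frac vu\,h_{n,j}. \tag{3.3}$$

Write $T_i=I-\nabla\chi_i$ with $\min\chi_i=\chi_i(p)=0$, and put $w_i=\gamma_1\cdots\gamma_i\le b^i$. By the convexity of the squared norm and Lemma 2.1(a) with $\delta=1$,

$$\|U_{n,i}z-y\|^2-\|z-y\|^2\le\gamma_i\big(\|U_{n,i+1}z-y\|^2-\|z-y\|^2+2\chi_i(y)\big).$$

Iterating this inequality, and arguing in the same way with Lemma 2.1(b), we obtain

$$\|W_nz-y\|^2\le\|z-y\|^2+2\sum_{i=1}^nw_i\chi_i(y), \tag{3.4}$$

$$\|W_nz-p\|^2\le\|z-p\|^2-2\sum_{i=1}^nw_i\chi_i(U_{n,i+1}z). \tag{3.5}$$

Define

$$\Phi(y)=\frac2\delta\sum_{j=1}^4h_j(y)+2\sum_{i=1}^\infty w_i\chi_i(y).$$

The series converges because $\chi_i(y)\le\|y-p\|^2$. Lemma 2.1(a), (3.3) and (3.4) yield

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\Phi(y),\quad\forall y\in H,\ n\ge1. \tag{3.6}$$

Next, we show that $\sum_n\Phi(x_n)\le cR^2$. Fix $n$. Put $z_0=x_n$ and $z_j=z_{j-1}-\nabla h_{n,j}(z_{j-1})$ for $1\le j\le4$, so that $x_{n+1}=W_nz_4$. For $1\le i\le n$, put

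$$a_i=\sqrt{w_i\chi_i(U_{n,i+1}z_4)},\qquad d_i=\sqrt{w_i}\,\|U_{n,i+1}z_4-z_4\|.$$

By Lemma 2.1(b) and (3.5),

$$D_n:=\|x_n-p\|^2-\|x_{n+1}-p\|^2\ge2\delta\sum_{j=1}^4h_{n,j}(z_{j-1})+2\sum_{i=1}^na_i^2. \tag{3.7}$$

In particular, $\|x_n-p\|\le R$ and $\sum_nD_n\le R^2$. Lemma 2.1(c), (3.3) and (3.7) give

$$\|z_j-x_n\|^2\le cD_n,\qquad h_j(x_n)\le cD_n,\qquad1\le j\le4. \tag{3.8}$$

From (2.2) and Lemma 2.1(c),

$$\|U_{n,i}z_4-z_4\|\le\gamma_i\Big(\|U_{n,i+1}z_4-z_4\|+2\sqrt{\chi_i(U_{n,i+1}z_4)}\Big).$$

Thus $d_{i-1}\le\sqrt b\,(d_i+2a_i)$ for $2\le i\le n$, while $d_n=0$. In the Euclidean norm $|\cdot|$ of $\mathbb R^n$, this gives $(1-\sqrt b)|d|\le2\sqrt b\,|a|$. Using Lemma 2.1(c) again, we arrive at

$$\Big(\sum_{i=1}^nw_i\chi_i(x_n)\Big)^{1/2}\le|a|+|d|+\frac{\|z_4-x_n\|}{\sqrt{1-b}}\le c\sqrt{D_n}.$$

The remaining terms satisfy $\sum_{i>n}w_i\chi_i(x_n)\le b^nR^2/(1-b)$. Together with (3.8), this gives $\Phi(x_n)\le c(D_n+b^nR^2)$, and so $\sum_n\Phi(x_n)\le cR^2$.

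By (3.6), Lemma 2.2 applies after a shift of the index, with $\sigma_k=\Phi(x_k)$, $\Delta\le2R$ and $E\le cR^2$. This proves (3.2). □

The same argument covers the classical sequential methods for convex feasibility.

**Corollary 3.2** *Let $T_1,\dots,T_r$ be proximal mappings with $F=\bigcap_iF(T_i)\ne\emptyset$, and let $0<\delta\le1$. Let*

$$x_{n+1}=x_n+\lambda_n(T_{i(n)}x_n-x_n),\quad n\ge0,$$

*where $\lambda_n\in[\delta,2-\delta]$ and any $s$ consecutive values of $i(n)$ include all of $1,\dots,r$. Then there is an absolute constant $c$ such that, for every Hilbert–Schmidt operator $M$ and every $\varepsilon>0$,*

$$N_\varepsilon(\{Mx_n\})\le\frac{cs^2}{\delta^3}\cdot\frac{\|M\|_2^2\,d(x_0,F)^2}{\varepsilon^2}.$$

*Proof* Put $p=P_Fx_0$ and $R=\|x_0-p\|$, and define $\chi_i$ as above. Apply Lemma 2.1 to $\varphi_n=\lambda_n\chi_{i(n)}$. Part (a) gives (2.4) with $\sigma_k=\frac4\delta\max_i\chi_i(x_k)$. Part (b) gives $\Delta\le2R$ and $\sum_n\varphi_n(x_n)\le R^2/(2\delta)$.

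Given $k$ and $i$, choose $l$ with $k\le l<k+s$ and $i(l)=i$. By part (c),

$$\sqrt{\delta\chi_i(x_k)}\le\sqrt{\varphi_l(x_l)}+\|x_l-x_k\|\le2\sum_{j=k}^{k+s-1}\sqrt{\varphi_j(x_j)}.$$

Hence $\sum_k\sigma_k\le8s^2R^2/\delta^3$, and Lemma 2.2 applies. □

**Remark 3.3** If $H=\mathbb R^d$, we may take $M=I$. The iterates in Theorem 3.1 then make at most $cdR^2/\varepsilon^2$ jumps of size $\varepsilon$ *in norm*, where $R=d(x_1,F)$. The dependence on the dimension is linear. The same applies to Corollary 3.2.

We turn to the converse. Alternating projections $x_{n+1}=P_DP_Cx_n$ are the case $K=H$, $T_i=I$, $B_1=I-P_D$, $B_2=I-P_C$, $\lambda_n=\eta_n=1$ of (3.1). The first step of the next proof turns a vector through a new direction with almost no loss of norm. This device is familiar from the counterexamples in [3, 21].

**Theorem 3.4** *Let $\{z_k\}_{k\ge0}$ be a self-contracted sequence in $H$, and let $\tau>0$. There are a Hilbert space $\mathcal H\supset H$, a closed convex set $C\subset\mathcal H$, a closed hyperplane $D\subset\mathcal H$, a point $x_0\in D$ and indices $0=n_0<n_1<\cdots$ such that $x_n=(P_DP_C)^nx_0$ satisfies*

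$$P_Hx_{n_k}=z_k\quad\text{and}\quad\|x_{n_k}-z_k\|\le\tau,\qquad\forall k\ge0.$$

*If $\{z_k\}$ is bounded, then $C\cap D\ne\emptyset$ and $d(x_0,C\cap D)\le\sup_k\|z_k-z_0\|+2\tau$.*

*Proof* Put $X=H\oplus\ell^2$, and let $f,f',e_0,e_1,\dots$ be an orthonormal basis of the second summand.

First, we insert points between the $z_k$. Put $z_k'=z_k-\tau2^{-k-1}f$ and $d_i=z_{i+1}'-z_i'\ne0$. Since $\{z_k\}$ is self-contracted,

$$2\Big\langle d_i,z_k'-z_i'-\frac{d_i}2\Big\rangle=\|z_i'-z_k'\|^2-\|z_{i+1}'-z_k'\|^2\ge\tau^24^{-i-2},\quad k>i.$$

Fix $i$. For an integer $\nu\ge3$, put $\theta=\pi/\nu$, $\beta=\cos^\nu\theta$ and $o=z_i'+d_i/(1+\beta)$. Since $\beta\to1$ as $\nu\to\infty$, we can choose $\nu$ so that

$$\langle d_i,z_k'-o\rangle\ge0,\quad\forall k>i. \tag{3.9}$$

Define the $i$th arc to consist of the points

$$q_{i,l}=o+\frac{\cos^l\theta}{1+\beta}\big(-\cos(l\theta)\,d_i+\sin(l\theta)\,\|d_i\|e_i\big),\quad0\le l\le\nu.$$

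It runs from $q_{i,0}=z_i'$ to $q_{i,\nu}=z_{i+1}'$. The step $q_{i,l}-q_{i,l-1}$ is a positive multiple of

$$\omega_l=\sin(l\theta)\,d_i+\cos(l\theta)\,\|d_i\|e_i,$$

which is orthogonal to $q_{i,l}-o$. Since $\sin(l\theta)\ge0$, each point of the arc is the sum of a point of the segment $[z_i',z_{i+1}']$ and a multiple of $e_i$.

We claim that $\langle\omega_l,y-o\rangle\ge0$ for every point $y$ that comes after $q_{i,l}$. If $y=q_{i,l'}$, this inner product is a positive multiple of $\sin((l'-l)\theta)\ge0$. If $y$ lies on the $k$th arc with $k>i$, it equals $\sin(l\theta)\langle d_i,y'-o\rangle$ for some $y'\in[z_k',z_{k+1}']$, and (3.9) applies.

List the points of all the arcs in order as $q_0,q_1,\dots$, counting common endpoints once. We have shown that $\langle q_j-q_{j-1},q_k-q_j\rangle\ge0$ for $k>j\ge1$. Put $p_j=q_j-\tau2^{-j-1}f'$. Then

$$\langle p_j-p_{j-1},p_k-p_j\rangle\ge\tau^22^{-2j-3},\quad k>j\ge1.$$

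Write $p_j-p_{j-1}=L_ju_j$ with $L_j>0$ and $\|u_j\|=1$. It follows that

$$c_j:=\inf_{k>j}\langle u_j,p_k-p_j\rangle>0.$$

Next, we construct the two sets. Starting from $t_0=1$, choose positive numbers $t_j,s_j$ and positive integers $m_j$ such that

$$t_{j-1}-t_j=s_jL_j,\qquad t_{j-1}=(1+s_j^2)^{m_j}t_j,\qquad t_j\le s_j\min\{c_j,L_{j+1}\}. \tag{3.10}$$

To see that this is possible, use the two equations to define $s_j$ and $m_j$ as continuous functions of $t_j\in(0,t_{j-1})$. As $t_j\downarrow0$, we have $s_j\to t_{j-1}/L_j>0$ and $m_j\to\infty$. So the inequality holds for all small $t_j$, and $m_j$ is an integer for arbitrarily small values of $t_j$. Notice that $s_{j+1}<t_j/L_{j+1}\le s_j$.

For $j\ge1$, consider the affine function $\Lambda_j(y)=t_j-s_j\langle u_j,y-p_j\rangle$ on $X$. It satisfies $\Lambda_j(p_{j-1})=t_{j-1}$ and $\Lambda_j(p_j)=t_j$. For $k>j$,

$$\Lambda_j(p_k)\le t_j-s_jc_j\le0. \tag{3.11}$$

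For $k<j$,

$$\Lambda_j(p_k)\le t_j+s_j\sum_{l=k+1}^jL_l\le t_j+\sum_{l=k+1}^js_lL_l=t_k.$$

In $\mathcal H=X\oplus\mathbb R$, define

$$C=\{(y,t):t\ge\Lambda_j(y)\text{ for all } j\ge1\},\qquad D=X\times\{0\}.$$

The preceding estimates show that $(p_k,t_k)\in C$ for all $k$. By convexity, $(y,\Lambda_j(y))\in C$ whenever $y\in[p_{j-1},p_j]$.

Next, we compute the orbit. Let $y\in[p_{j-1},p_j]$ satisfy $\Lambda_j(y)=(1+s_j^2)^lt_j$ with $1\le l\le m_j$. The projection of $(y,0)$ onto the half-space $\{t\ge\Lambda_j\}$ is $(y',\Lambda_j(y'))$, where

$$y'=y+\frac{s_j\Lambda_j(y)}{1+s_j^2}\,u_j,\qquad\Lambda_j(y')=(1+s_j^2)^{l-1}t_j.$$

Thus $y'\in[p_{j-1},p_j]$, and this projection belongs to $C$. Since $C$ lies in the half-space, the projection equals $P_C(y,0)$. Hence $P_DP_C(y,0)=(y',0)$, and (3.10) gives

$$(P_DP_C)^{m_j}(p_{j-1},0)=(p_j,0).$$

So the orbit of $x_0=(p_0,0)$ passes through every $(p_j,0)$. Let $n_k$ be the time at which it reaches the point with $q_j=z_k'$. Then $x_{n_k}-z_k$ is a combination of $f$ and $f'$ of norm at most $\tau$, as required.

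Finally, if $\{z_k\}$ is bounded, then $\{x_{n_k}\}$ has a weak cluster point $(\bar p,0)$. By (3.11), $\Lambda_j(\bar p)\le0$ for all $j$, so $(\bar p,0)\in C\cap D$. The distance estimate follows from the weak lower semicontinuity of the norm. □

An orthonormal sequence is self-contracted. So Theorem 3.4 contains the failure of norm convergence discovered by Hundal [3], whose set $C$ is moreover a cone.

As an application, we consider which sequences can be read off from alternating projections. A *representation* of a sequence $\xi=\{\xi_k\}_{k\ge0}$ in a Hilbert space $Y$ is a formula

$$\xi_k=y+M(P_DP_C)^{n_k}x_0,\quad k\ge0.$$

Here $C,D$ are intersecting closed convex sets in some Hilbert space, $M$ is a Hilbert–Schmidt operator into $Y$, $y\in Y$, and $n_0<n_1<\cdots$. Let $\mathfrak d(\xi)$ be the infimum of $\|M\|_2\,d(x_0,C\cap D)$ over all representations, with $\mathfrak d(\xi)=\infty$ if there is none. The upper bound below uses chaining in the manner of Dudley [22].

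**Corollary 3.5** *There is an absolute constant $c>0$ such that, for every sequence $\xi$ in a Hilbert space,*

$$c\,\sup_{\varepsilon>0}\varepsilon\sqrt{N_\varepsilon(\xi)}\le\mathfrak d(\xi)\le22\int_0^\infty\sqrt{N_\varepsilon(\xi)}\,d\varepsilon. \tag{3.12}$$

*In particular, $\xi$ has a representation if it has finite $q$-variation for some $q<2$, and only if it has finite $q$-variation for all $q>2$.*

*Proof* Passing to a subsequence does not increase $N_\varepsilon$. So the left inequality follows from Corollary 3.2 with $r=s=2$ and $\delta=1$.

Let $J$ be the integral, and assume that $0<J<\infty$; the other cases are trivial. Put $\Delta=\sup_k\|\xi_k-\xi_0\|$. Since $N_\varepsilon(\xi)\ge1$ for $\varepsilon<\Delta$, we have $\Delta\le J$. For $j\ge0$, put $\varepsilon_j=2^{1-j}\Delta$ and $N_j=N_{\varepsilon_j}(\xi)$.

For each $j$, divide the indices into consecutive intervals, opening a new interval as soon as a term is at distance at least $\varepsilon_j$ from the first term of the current one. There are at most $N_j+1$ intervals. Let $\xi_k^{(j)}$ be the first term of the interval containing $k$. Then $\xi_k^{(0)}=\xi_0$ and $\|\xi_k-\xi_k^{(j)}\|<\varepsilon_j$.

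For $j\ge1$, the common refinement of the partitions at levels $j-1$ and $j$ has at most $2N_j+1$ intervals. On each such interval $I$, the difference $\xi_k^{(j)}-\xi_k^{(j-1)}$ has a constant value $v_{j,I}$ of norm at most $3\varepsilon_j$. Let $I_j(k)$ be the interval containing $k$, and put $\beta_j=3\varepsilon_j\sqrt{2N_j+1}$. Since $\sum_{j\ge1}\varepsilon_j\sqrt{N_j}\le2J$ and $\sum_{j\ge1}\varepsilon_j\le2J$, we have $S:=\sum_{j\ge1}\beta_j\le15J$.

In a Hilbert space $H$ with orthonormal basis $\{e_{j,I}\}$, define

$$z_k=\sum_{j\ge1}\sqrt{\beta_j}\,e_{j,I_j(k)},\qquad Me_{j,I}=\frac{v_{j,I}}{\sqrt{\beta_j}}.$$

Then $\|M\|_2^2\le S$ and $Mz_k=\xi_k-\xi_0$. Moreover,

$$\|z_i-z_k\|^2=2\sum_{j:\,I_j(i)\ne I_j(k)}\beta_j\le2S.$$

Because the sets $I_j(k)$ are intervals, this sum is nonincreasing in $i$ for $i\le k$. So $\{z_k\}$ is self-contracted. Applying Theorem 3.4, using the operator $MP_H$, and letting $\tau\to0$, we get $\mathfrak d(\xi)\le\sqrt2\,S\le22J$.

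The last assertion follows from the relations between jumps and variation in Section 2. □

The exponent in Theorem 3.1 is attained by a single orbit at all scales.

**Corollary 3.6** *In a separable Hilbert space there are a closed convex set $C$, a closed hyperplane $D$ meeting $C$, a point $x_0$ and a unit vector $w$ such that $x_n=(P_DP_C)^nx_0$ satisfies*

$$N_\varepsilon(\{\langle x_n,w\rangle\})\ge\lfloor\varepsilon^{-2}\rfloor,\quad\forall\varepsilon>0,$$

*and $\{\langle x_n,w\rangle\}$ has infinite $2$-variation.*

*Proof* For $k\ge1$, put $\xi_k=(-1)^k/\sqrt k$ and

$$z_k=\Big(\xi_k,\ \frac3{\sqrt k}(e_1+\cdots+e_k)\Big)\in\mathbb R\oplus\ell^2.$$

This sequence is bounded. For $i<k$, using $\sqrt{i+1}-\sqrt i\ge1/(3\sqrt i)$, we have

$$\begin{aligned}\|z_i-z_k\|^2-\|z_{i+1}-z_k\|^2&=\xi_i^2-\xi_{i+1}^2-2\xi_k(\xi_i-\xi_{i+1})+18\,\frac{\sqrt{i+1}-\sqrt i}{\sqrt k}\\&\ge-\frac4{\sqrt{ik}}+\frac6{\sqrt{ik}}>0.\end{aligned}$$

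By Theorem 3.4, $\{\xi_k\}$ is a subsequence of $\{\langle x_n,w\rangle\}$, where $w$ is the first coordinate vector. Both conclusions follow from $|\xi_{k+1}-\xi_k|\ge1/\sqrt k$. □

Finally, we show that general Mann orbits behave differently.

**Corollary 3.7** *For any positive integers $L_1,L_2,\dots$, there are a linear isometry $U$ of a separable Hilbert space and a vector $x$ such that $T=\frac12(I+U)$ satisfies*

$$N_{16^{-j}}(\{\langle T^nx,x\rangle\})\ge L_j,\quad\forall j\ge1.$$

*If $L_j=16^{3j}$, then the orbit cannot be written as $T^kx=y+Vx_{n_k}$ with $V$ bounded and linear, $n_0<n_1<\cdots$, and $\{x_n\}$ as in Theorem 3.1 or Corollary 3.2.*

*Proof* Regard complex $\ell^2$ as a real Hilbert space, and put $x=(4^{-j})_{j\ge1}$. Let $U$ multiply the $j$th coordinate by $e^{2\pi\mathrm i/m_j}$. Then $T$ multiplies it by $\zeta_j=\cos(\pi/m_j)e^{\pi\mathrm i/m_j}$, and

$$\langle T^nx,x\rangle=\sum_{j\ge1}16^{-j}\operatorname{Re}\zeta_j^n.$$

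Choose the integers $m_j\ge3$ successively, so large that

$$\cos^{(L_j+1)m_j}(\pi/m_j)\ge\frac34,\qquad\sum_{i<j}16^{-i}|\zeta_i|^{m_j}\le\frac{16^{-j}}8.$$

For $1\le l\le L_j+1$, we obtain

$$(-1)^l\langle T^{lm_j}x,x\rangle\ge16^{-j}\Big(\frac34-\frac18-\frac1{15}\Big)\ge\frac{16^{-j}}2.$$

This gives $L_j$ jumps of size $16^{-j}$.

If $T^kx=y+Vx_{n_k}$, then $\langle T^kx,x\rangle=\langle y,x\rangle+\langle x_{n_k},V^*x\rangle$ has $O(\varepsilon^{-2})$ jumps of size $\varepsilon$. This is impossible when $L_j=16^{3j}$. □

**Remark 3.8** In Corollary 3.7, the mapping $B_1=I-T$ is $1$-inverse-strongly monotone. The orbit is generated by (3.1) with $K=H$, $T_i=I$, $B_2=0$ and $\lambda_n=\eta_n=1$. So the gradient assumption in Theorem 3.1 cannot be dropped.

The two sets in a representation must also be required to intersect. If $\{\xi_k\}$ is any sequence of finite diameter $\Delta$, then $(\xi_k,k\Delta)$ is self-contracted, and Theorem 3.4 reproduces it with two possibly disjoint sets.

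**Remark 3.9** The two sides of (3.12) have the same critical exponent, but they are not equivalent. The sequence $(-1)^k/\sqrt k$ has a representation although the integral diverges. We do not decide whether finiteness of the supremum is sufficient for a representation.
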